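# Minimal Number of Auxiliary Variables for Stabilizing the Quasi-static Darwin Model

Claude

*Autonomous unpublished manuscript*

**The augmented system method stabilizes the finite element Darwin model by adding one auxiliary variable for each of the $m$ interior nodes. We determine how many are needed on a quasi-uniform tetrahedral mesh of size $h$. If all original unknowns are kept, any choice of fewer than $m/2$ auxiliary variables leaves a condition number at least of order $(\omega h)^{-2}$ under symmetric or one-sided diagonal scaling. A suitable choice of $\lceil m/2\rceil$ complex auxiliary variables gives $O(h^{-2})$. If the original unknowns may be replaced, none are needed: an explicit sparse change of basis gives a nonsingular complex symmetric system of the original size with condition number $O(h^{-2})$. Both upper bounds are uniform in frequency and conductivity. They assume an electrically small Lipschitz polyhedron with a connected, perfectly conducting boundary, and good conductors that are grounded.**

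***Index Terms*—Augmented system method, complex symmetric matrix, condition number, Darwin model, and gauge condition.**

## I. Introduction

The Darwin model retains resistive, inductive, and capacitive effects and discards radiation, but its finite element matrix is very badly conditioned [2][3]. Kaimori *et al.* [4] obtained good convergence by adding a redundant unknown at each node. Hiruma, Mifune, and Matsuo [1] identified this remedy with the augmented system method [5], also known as the implicit error correction/singular decomposition technique [6][7]. They showed that the condition number grows at least like $\omega^{-2}$, traced this growth to the $m$-dimensional space of gauge transformations, and argued that $m$ auxiliary variables remove it. This study asks how far that number can be reduced.

First, we find the best condition number that $r$ auxiliary variables can give a nonsingular complex symmetric matrix. They can remove exactly $2r$ small singular values (Theorem 1). For the Darwin model this leads to a sharp threshold. Below $m/2$ variables, the $\omega^{-2}$ growth persists under symmetric or one-sided diagonal scaling (Theorem 2). With $\lceil m/2\rceil$ variables it can be removed (Theorem 4). When the skin effect is weak, locally supported auxiliary vectors approach the threshold (Proposition 5). The saving requires complex arithmetic: in the time domain, fewer than $m$ real variables cannot remove the growth.

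We then remove the redundancy altogether by a change of basis (Theorem 3). The main tool is a gauge whose basis vectors have at most three nonzero entries and whose Poincaré constant is independent of the mesh size. All upper bounds for the Darwin model assume a quasi-uniform mesh, a connected boundary, grounded good conductors, and a frequency below a constant depending on the geometry and relative materials. These conditions are stated as (A1)–(A3) below.

The closest earlier formulations without redundancy use the tree–cotree gauge [8]. For full Maxwell's equations, they include the symmetric formulation of Eller *et al.* [9] and the two-step formulation of Herles *et al.* [10]. Generalized tree gauges [11] are nonlocal, multilevel gauging [12] needs a mesh hierarchy, and the estimates in [13] involve the Poincaré constant of the chosen tree. We are not aware of an $O(h^{-2})$ bound for the formulations in [9][10]. Splitting off gradients and scaling by powers of the frequency follows [9][14], and gradients of node aggregates appear in [15]. Condition (12) below, which links the divergence of a cluster to a face flux, is new to our knowledge.

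## II. Formulation

Lengths are measured in units of the diameter $\ell$ of the domain $\Omega$, and $\omega$ in units of $c_0/\ell$, where $c_0$ is the speed of light. The reluctivity $\nu$ and permittivity $\varepsilon$ are relative values. The conductivity is $\gamma\sigma$, where $\sigma$ is relative to a reference value $\sigma_0$ and $\gamma=\sigma_0\ell\sqrt{\mu_0/\varepsilon_0}$. We put $\beta=\omega\gamma$, so that $\beta\gg1$ is the skin-effect regime.

Let $G$ and $C$ be the discrete gradient and curl matrices, and set $K=C^\top[\nu]C$ and $L=G^\top[\varepsilon]G$. We write the scalar potential as $j\omega\psi$ and $x=(a,\psi)$. After this symmetric diagonal scaling, the matrix of [1, Eq. (4)] is

$$A=\begin{bmatrix}K+j\beta[\sigma]&\Lambda G\\ G^\top\Lambda&G^\top\Lambda G\end{bmatrix},\qquad \Lambda=j\beta[\sigma]-\omega^2[\varepsilon].\tag{1}$$

Its order is $N$, and $\psi$ has $m\ge1$ entries. With $u=a+G\psi$,

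$$x^\top Ax=a^\top Ka+u^\top\Lambda u+\omega^2a^\top[\varepsilon]a.\tag{2}$$

The matrix $B$ of gauge transformations satisfies

$$B=\begin{bmatrix}-G\\ I\end{bmatrix},\qquad AB=-\omega^2\begin{bmatrix}[\varepsilon]G\\0\end{bmatrix},\qquad B^\top AB=\omega^2L.\tag{3}$$

We use the following assumptions.

**(A1)** $\Omega$ is a Lipschitz polyhedron with connected boundary, on which $\boldsymbol n\times\boldsymbol A=0$ and $\varphi=0$. Lowest-order edge and nodal elements are used on a shape-regular, quasi-uniform tetrahedral mesh with longest edge $h$ that resolves the conductor $\Omega_c$. The coefficients $\nu$ and $\varepsilon$ lie between positive constants. So does $\sigma$ on $\Omega_c$, and it vanishes elsewhere.

**(A2)** $\Omega_c$ is a finite union of Lipschitz polyhedra with disjoint closures. Each is grounded, meaning that it shares a set of positive area with $\partial\Omega$. The air region is a Lipschitz polyhedron.

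**(A3)** $\gamma h\ge1$ and $0<\omega\le\omega_0$, where the constant $\omega_0\le1$ is fixed in the proof of Theorem 3.

The symbols $\lesssim$, $\gtrsim$, and $\simeq$ hide constants that depend only on the geometry, the mesh regularity, and the bounds on $\nu,\varepsilon,\sigma$. They never depend on $h$, $\omega$, or $\gamma$. We write $|\cdot|$ for the Euclidean norm, $|v|_M^2=v^*Mv$, and $\|\cdot\|$ for the spectral norm. A subscript $c$ restricts a vector to the edges or nodes of the conducting elements.

Standard scaling arguments give

$$|a|_K^2\simeq h^{-1}|Ca|^2,\quad |a|_{[\varepsilon]}^2\simeq h|a|^2,\quad |a|_{[\sigma]}^2\simeq h|a_c|^2,\quad K_{ee}\simeq h^{-1}.\tag{4}$$

The Poincaré inequalities on $\Omega$ and, under (A2), on $\Omega_c$ read

$$|\psi|\lesssim h^{-1}|G\psi|,\qquad |\psi_c|\lesssim h^{-1}|(G\psi)_c|.\tag{5}$$

The discrete Friedrichs inequality [16] states that for every $a$ there is a nodal vector $\phi$ with

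$$|a-G\phi|\lesssim h^{-1}|Ca|.\tag{6}$$

Under (A2), for every $a$ there is also a nodal vector $\phi'$ with

$$\phi'_c=0,\qquad |a-G\phi'|\lesssim h^{-1}|Ca|+|a_c|.\tag{7}$$

To see this, take $\phi$ from (6). The trace theorem and Scott–Zhang interpolation in the air region [17] give an extension $\tilde\phi$ of $\phi_c$, zero on $\partial\Omega$, with $|G\tilde\phi|\lesssim|(G\phi)_c|\le|a_c|+|a-G\phi|$. Then $\phi'=\phi-\tilde\phi$ satisfies (7).

## III. Methodology

### A. Augmented systems

In this subsection and the next, $A$ is any complex symmetric matrix of order $N$. An augmentation with $r$ auxiliary variables is specified by $Z\in\mathbb C^{N\times r}$ and nonsingular diagonal matrices $D_1,D_2$:

$$T=D_1S^\top ASD_2,\qquad S=[\,I\ \ Z\,].\tag{8}$$

The choice $Z=B$ gives the augmented system of [1]. We allow $Z$, $D_1$, and $D_2$ to depend on all the data. As in [1], $\kappa(T)=\|T\|\,\|T^+\|$ is the ratio of the extreme nonzero singular values, where $T^+$ is the pseudoinverse.

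**Lemma 1.** *For every $y\in\mathbb C^N$,*

$$|y^\top Ay|\le\|T^+\|\,|D_1S^\top Ay|\,|D_2S^\top Ay|.\tag{9}$$

*If $A$ is nonsingular and $A^{-1}=SD_2YD_1S^\top$, then $\|T^+\|\le\|Y\|$.*

*Proof.* Write $y=SD_1x_1=SD_2x_2$. Then $y^\top Ay=x_1^\top Tx_2=(T^\top x_1)^\top T^+(Tx_2)$. Since $Tx_2=D_1S^\top Ay$ and $T^\top x_1=D_2S^\top Ay$, this gives (9). In the second case $TYT=T$, so $T^+=(T^+T)Y(TT^+)$, and both outer factors are orthogonal projections. ∎

### B. Best condition number with $r$ auxiliary variables

**Theorem 1.** *Let $A$ be complex symmetric with singular values $s_1\ge\dots\ge s_N>0$. If $2r<N$, then*

$$\min_{Z\in\mathbb C^{N\times r}}\kappa(S^\top AS)=\frac{s_1}{s_{N-2r}}.\tag{10}$$

*Proof.* By the Takagi factorization [18], $A=V\Sigma V^\top$ with $V$ unitary and $\Sigma=\operatorname{diag}(s_i)$. Substituting $Z=\overline VZ'$ makes $S^\top AS$ unitarily congruent to $[I\ Z']^\top\Sigma[I\ Z']$. We may therefore assume $A=\Sigma$. Put $\mu=s_{N-2r}$.

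The condition $Z^\top f=0$ consists of $2r$ real equations. It thus has a *real* solution $f\ne0$ supported on the last $2r+1$ coordinates. Applying (9) to $y=\Sigma^{-1}f$ gives

$$|f|^2/\mu\le f^\top\Sigma^{-1}f\le\|T^+\|\,|f|^2.$$

Also $\|T\|\ge s_1$, because $A$ is a submatrix of $T$. This proves the lower bound.

For the converse, group the last $2r$ coordinates into pairs. For a pair with singular values $s,s'\le\mu$, use one auxiliary vector with entries $(t,jt')$ on that pair, where $t,t'\ge0$ and

$$t^2=\frac{\mu^2-s^2}{s(s+s')},\qquad t'^2=\frac{\mu^2-s'^2}{s'(s+s')}.\tag{11}$$

Let $z=(t,t')^\top$. The corresponding $3\times3$ block of $T$ is unitarily congruent to the real symmetric matrix $[I\ z]^\top\operatorname{diag}(s,-s')[I\ z]$. Its nonzero eigenvalues are those of $\operatorname{diag}(s,-s')(I+zz^\top)$.

By (11), both $s(1+t^2)$ and $s'(1+t'^2)$ equal $(\mu^2+ss')/(s+s')$. The last matrix therefore has trace $0$ and determinant $-\mu^2$, so its eigenvalues are $\pm\mu$. The nonzero singular values of $T$ are $s_1,\dots,s_{N-2r}$ and $2r$ copies of $\mu$. ∎

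### C. A sparse gauge

Let $\mathcal F$ be a set of interior nodes, called *free*. All other nodes are *fixed*. We use two choices: the set $\mathcal F_1$ of all interior nodes, and the set $\mathcal F_2$ of interior nodes outside $\overline{\Omega_c}$.

1. Choose a maximal family of mesh faces $t_1,\dots,t_k$ whose vertices are free and whose vertex sets are pairwise disjoint. In each $t_i$, call two edges *tree edges* and the third the *pivot* $e_i$.
2. Every remaining free node lies on a face. By maximality, that face has a vertex that is fixed or belongs to some $t_i$. Attach the node to one such vertex by a further tree edge.

Cluster $i$ consists of the vertices of $t_i$ and the nodes attached to them. Let $\chi_i$ be its indicator vector and $g_i=G\chi_i$. We impose on an edge vector $v$ the conditions

$$v_e=0\ \text{ on tree edges},\qquad v_{e_i}=g_i^\top v\quad(i=1,\dots,k).\tag{12}$$

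There are exactly $|\mathcal F|$ tree edges and pivots, and every $g_i$ vanishes on all of them. The solutions of (12) are therefore $v=Xc$, where $c$ holds the values on the other, *retained*, edges. The column of $X$ for a retained edge $e$ has the entry $1$ at $e$ and the entries $(g_i)_e$ at the pivots $e_i$. It has at most three nonzero entries, each $\pm1$.

Clusters have bounded size, so the rows of $X$ are also sparse and $|c|\le|Xc|\lesssim|c|$. For $\mathcal F_2$, every conductor edge is retained.

**Lemma 2.** *Assume (A1) and let $v=Xc$. Then*

$$|v|\lesssim h^{-1}|Cv|\quad\text{for }\mathcal F_1,\qquad |v|\lesssim h^{-1}|Cv|+|v_c|\quad\text{for }\mathcal F_2,\tag{13}$$

*where the second estimate also assumes (A2).*

*Proof.* By (6) or (7), there is a vector $\phi$ supported in $\mathcal F$ such that $d=v-G\phi$ is bounded by the corresponding right-hand side of (13). Let $\alpha_i$ be the value of $\phi$ at the common vertex of the two tree edges of $t_i$, and put $\phi_0=\sum_i\alpha_i\chi_i$.

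Each free node is joined by at most two tree edges to this vertex of its cluster or to a fixed node. On tree edges, $G\phi=-d$. Node degrees are bounded, so $|\phi-\phi_0|\lesssim|d|$. Hence $d_0=v-G\phi_0$ satisfies $|d_0|\lesssim|d|$.

Since $v$ vanishes on two edges of $t_i$, (12) gives $g_i^\top v=\pm(Cv)_{t_i}$. Therefore, by (5),

$$|v^*G\phi_0|\le|Cv|\,|\alpha|\le|Cv|\,|\phi_0|\lesssim h^{-1}|Cv|\,|G\phi_0|.$$

We insert this into the identity

$$|v|^2+|G\phi_0|^2=|d_0|^2+2\operatorname{Re}(v^*G\phi_0)$$

and absorb $|G\phi_0|^2$ by Young's inequality. The result is $|v|^2\lesssim|d|^2+h^{-2}|Cv|^2$. ∎

In particular, for $\mathcal F_1$ the sparse matrix $X^\top KX$ is positive definite with condition number $O(h^{-2})$.

## IV. Application to Darwin Model

### A. Lower bound on the number of auxiliary variables

**Theorem 2.** *Assume (A1), and let $T$ be an augmentation (8) of the matrix (1) with $2r<m$. Suppose that, on the edge unknowns, either $D_1=D_2$ or one of them is a multiple of the identity. Then, for every frequency and conductivity,*

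$$\kappa(T)\ge\frac{\min_eK_{ee}}{\omega^2\|[\varepsilon]\|}\gtrsim\frac1{(\omega h)^2}.\tag{14}$$

*In the time domain, where $j\omega$ is replaced by $1/\Delta t$, the same bound holds with $\omega=1/\Delta t$ for every real $Z$ with $r<m$.*

The hypothesis includes the left diagonal scaling used in [1].

*Proof.* The condition $Z^\top ABq=0$ amounts to $2r$ real equations for $q\in\mathbb R^m$, or to $r$ equations in the real time-domain case. It therefore has a real solution $q\ne0$. Take $y=Bq$.

By (3), $S^\top Ay$ is supported on the edge unknowns, and

$$|y^\top Ay|=\omega^2|q|_L^2>0,\qquad |S^\top Ay|^2\le\omega^4\|[\varepsilon]\|\,|q|_L^2.$$

Let $d_i$ be the largest modulus of an edge entry of $D_i$. Then (9) gives

$$\|T^+\|\ge\big(d_1d_2\,\omega^2\|[\varepsilon]\|\big)^{-1}.$$

By the hypothesis on the scaling, both maxima are attained on a common edge $e$. Thus $\|T\|\ge|T_{ee}|\ge d_1d_2K_{ee}$. Multiplying the two bounds and using (4) proves (14). ∎

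### B. Darwin system without auxiliary variables

We introduce new unknowns by

$$a=Xc-Gp,\qquad \psi=\xi+p,\tag{15}$$

where $\xi$ is supported in $\mathcal F$ and $p\in\mathbb C^m$. There are exactly $N$ of them, and the transformation has entries $0,\pm1$. We scale them by

$$\xi=(j\beta)^{-1/2}\zeta+(j\omega)^{-1}\eta,\qquad p=\omega^{-1}\theta.\tag{16}$$

Here $\zeta$ is supported on conductor nodes and $\eta$ on the other interior nodes. For $\mathcal F_2$, the unknown $\zeta$ is absent.

Put $w_e^2=h^{-1}+\beta h$ on conductor edges and $w_e^2=h^{-1}$ on the others. Define

$$z=(c,\zeta,\eta,\theta),\qquad \hat z=\big((w_ec_e)_e,\ h^{1/2}\zeta,\ h^{1/2}\eta,\ h^{1/2}\theta\big).$$

Let $U$ be the square matrix with $x=U\hat z$. The matrix $T_0=U^\top AU$ is complex symmetric and has a bounded number of nonzero entries per row.

**Theorem 3.** *There are constants $\beta_0,\omega_0\in(0,1]$ for which the following holds under (A1)–(A3). Take $\mathcal F=\mathcal F_1$ if $\beta\le\beta_0$, and $\mathcal F=\mathcal F_2$ otherwise. Then*

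$$\|T_0\|\lesssim1,\qquad \operatorname{Re}\big[(1-j)\,\hat z^*T_0\hat z\big]\gtrsim h^2|\hat z|^2\quad\text{for all }\hat z.\tag{17}$$

*Consequently, $A$ and $U$ are nonsingular and $\kappa(T_0)\lesssim h^{-2}$. Moreover, GMRES applied to $T_0$ converges at a rate bounded independently of $\omega$ and $\gamma$.*

*Proof.* Put $v=Xc$ and $\tilde\zeta=j\omega(j\beta)^{-1/2}\zeta$. We substitute (15) and (16) into (2) and use $KG=0$ and $[\sigma]G\eta=0$. This gives $x^\top Ax=\mathcal H+\mathcal R$, where

$$\mathcal H=v^\top Kv+j\beta\,v^\top[\sigma]v+\zeta^\top G^\top[\sigma]G\zeta+\eta^\top L\eta+\theta^\top L\theta,\tag{18}$$

$$\mathcal R=2(j\beta)^{1/2}v^\top[\sigma]G\zeta+\tilde\zeta^\top L(2\eta+\tilde\zeta)-2\omega\,v^\top[\varepsilon]G(\theta-j\eta-j\tilde\zeta).\tag{19}$$

We use the same letters for the associated symmetric bilinear forms in $z$, and define

$$|z|_E^2=|v|_K^2+\beta|v|_{[\sigma]}^2+|G\zeta|_{[\sigma]}^2+|\eta|_L^2+|\theta|_L^2.$$

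Then $\operatorname{Re}[(1-j)\mathcal H(\bar z,z)]=|z|_E^2$ and $|\mathcal H(z',z)|\le|z'|_E|z|_E$. We show that the constants can be chosen so that

$$|\mathcal R(z',z)|\le\tfrac12|z'|_E|z|_E.\tag{20}$$

Consider first $\mathcal F_1$ with $\beta\le1$. Lemma 2 and (4) give $|v|_{[\sigma]}\lesssim|v|_{[\varepsilon]}\lesssim|z|_E$. By (4) and (5),

$$|\zeta|_L\lesssim h^{1/2}|\zeta|\lesssim h^{-1}|G\zeta|_{[\sigma]}.$$

Since $\gamma h\ge1$, we have $\omega\beta^{-1/2}=\beta^{1/2}/\gamma\le\beta^{1/2}h$. Hence $|\tilde\zeta|_L\lesssim\beta^{1/2}|z|_E$, and also $\omega\le\beta$. Applying the Cauchy–Schwarz inequality to each term of (19) yields $|\mathcal R(z',z)|\lesssim\beta^{1/2}|z'|_E|z|_E$. We fix $\beta_0$ so that (20) holds for $\beta\le\beta_0$.

Now consider $\mathcal F_2$ with $\beta>\beta_0$. Only the last term of (19) is present, with $\tilde\zeta=0$. Lemma 2 gives

$$|v|_{[\varepsilon]}^2\lesssim|v|_K^2+|v|_{[\sigma]}^2\le\beta_0^{-1}|z|_E^2.$$

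Thus $|\mathcal R(z',z)|\lesssim\omega|z'|_E|z|_E$. We fix $\omega_0$ so that (20) holds for $\omega\le\omega_0$.

In both cases, the form $\mathcal H+\mathcal R$ is bounded by $\frac32|z'|_E|z|_E$, and

$$\operatorname{Re}\big[(1-j)(\mathcal H+\mathcal R)(\bar z,z)\big]\ge\big(1-\tfrac{\sqrt2}2\big)|z|_E^2.$$

The scaling from $z$ to $\hat z$ is real. For (17), it therefore remains to prove

$$h^2|\hat z|^2\lesssim|z|_E^2\lesssim|\hat z|^2.\tag{21}$$

For $\zeta,\eta,\theta$, this follows from (4) and (5). For the edge unknowns, we have

$$h^{-1}|v|^2+\beta h|v_c|^2\simeq\sum_e w_e^2|c_e|^2.\tag{22}$$

Indeed, $c$ is a subvector of $v$ and $|v|\lesssim|c|$. In addition, either $\beta\le1$ or all conductor edges are retained.

Now (22) and (4) give the upper bound in (21). The lower bound follows from (22), $h|v|^2\lesssim|z|_E^2$, and $\beta h|v_c|^2\lesssim|z|_E^2$.

Finally, suppose that the Hermitian part of a matrix $M$ has least eigenvalue $\lambda>0$. Then each GMRES step multiplies the residual norm by at most $(1-\lambda^2/\|M\|^2)^{1/2}$ [19]. We apply this to $M=(1-j)T_0$. ∎

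### C. Augmented system with half of the auxiliary variables

**Theorem 4.** *Under (A1)–(A3), the matrix (1) has an augmentation with $r=\lceil m/2\rceil$, $D_1=D_2$, and $\kappa(T)\lesssim h^{-2}$.*

*Proof.* Let $W$ be diagonal, with entries $w_e$ on edges, $(\beta h)^{1/2}$ on conductor nodes, and $\omega h^{1/2}$ on the other interior nodes. Put $\hat A=W^{-1}AW^{-1}$. By (A3), $\omega^2\le\beta$ and $\omega\le1$. The bilinear form of (2) and the estimates (4) then give $\|\hat A\|\lesssim1$.

Let $U_1$ consist of the $N-m$ columns of $U$ that belong to $c,\zeta,\eta$. By (16) and (22), $\|WU_1\|\lesssim1$. The matrix $(WU_1)^\top\hat A(WU_1)$ is a principal block of $T_0$. By (17), all its singular values are $\gtrsim h^2$. Hence $s_{N-m}(\hat A)\gtrsim h^2$.

Since $m\le2r<N$, Theorem 1 provides $\hat Z$ with

$$\kappa\big([I\ \hat Z]^\top\hat A[I\ \hat Z]\big)\le s_1(\hat A)/s_{N-m}(\hat A)\lesssim h^{-2}.$$

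Take $Z=W^{-1}\hat Z$ and $D_1=D_2=\operatorname{diag}(W^{-1},I)$. ∎

Theorems 2 and 4 show that $\lceil m/2\rceil$ is the exact minimum. The vectors in Theorem 4 may be dense. In the low-frequency range, local vectors come arbitrarily close to the same count.

**Proposition 5.** *Assume (A1)–(A3) and $\beta\le\beta_0$. For each $1\le\rho\le1/h$, there is an augmentation with $D_1=D_2$ and*

$$r\le\big(\tfrac12+O(\rho^{-1})\big)m,\qquad \kappa(T)\lesssim h^{-2},$$

*whose auxiliary vectors have supports of diameter $O(\rho h)$. The constants do not depend on $\rho$.*

*Proof.* Cut $\Omega$ by a cubic grid of spacing $\rho h$. Let $\Gamma$ contain the interior nodes within distance $h$ of a grid plane. By averaging over translations, the grid can be placed so that there are at most $6m/\rho$ of them. Add at most one node per cube to $\Gamma$, so that the remaining interior nodes of each cube form a block of even size. The number of cubes is $O((\rho h)^{-3})$ and $m\simeq h^{-3}$, so $|\Gamma|\lesssim m/\rho$.

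Vectors supported in different blocks are $L$-orthogonal. In each block, choose a real $L$-orthonormal basis and group it into pairs $(q,q')$. Let $Q$ have the columns $q+jq'$.

For each node of $\Gamma$, subtract from its unit vector the $L$-orthogonal projection onto the vectors supported in the blocks. Let $P$ have these columns, and put $L_\Gamma=P^\top LP$. Each column of $P$ involves only its node and the adjacent blocks. By construction,

$$Q^\top LQ=0,\qquad Q^*LQ=2I,\qquad P^\top LQ=0,$$

$$L^{-1}=\tfrac12\big(Q\overline Q^\top+\overline QQ^\top\big)+PL_\Gamma^{-1}P^\top.\tag{23}$$

A projection does not increase the energy, and $Py$ equals $y$ on $\Gamma$. With (4) and (5), this gives $\|L_\Gamma\|\lesssim h$ and $\|L_\Gamma^{-1}\|\lesssim h^{-3}$.

We take $r=(m+|\Gamma|)/2$, $D_1=D_2=\operatorname{diag}(W^{-1},I)$, and

$$Z=[Z_1\ \ Z_2],\qquad Z_1=\frac{BQ}{\omega^2h},\qquad Z_2=\frac{BP}{\omega h^{1/2}}.$$

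By (3)–(5) and $\beta\le1$, every nodal vector $q$ satisfies

$$|W^{-1}ABq|\lesssim\omega^2h\,|q|_L,\qquad |WBq|\lesssim h^{-1}|q|_L.\tag{24}$$

The first estimate shows that $W^{-1}AZ_1$ and $W^{-1}AZ_2$ have norm $O(1)$. Moreover, $Z_1^\top AZ=0$ and $Z_2^\top AZ_2=L_\Gamma/h$. Together with $\|\hat A\|\lesssim1$, this yields $\|T\|\lesssim1$.

To bound $T^+$, put $\tilde U=U_1-B(\omega^2L)^{-1}B^\top AU_1$, so that $\tilde U^\top AB=0$. Block elimination in $T_0$ gives

$$A^{-1}=\tilde U\,(T_0^{-1})_{11}\,\tilde U^\top+\omega^{-2}BL^{-1}B^\top,\tag{25}$$

where $(T_0^{-1})_{11}$ is the leading block of order $N-m$. Its norm is $O(h^{-2})$ by (17).

For $y\in\mathbb C^{N-m}$, we have $\tilde Uy=U_1y+Bq$, where $q=L^{-1}G^\top[\varepsilon]v$ and $v$ is the edge part of $U_1y$. Since $|q|_L\le|v|_{[\varepsilon]}\lesssim h|y|$, (24) gives $\|W\tilde U\|\lesssim1$.

By (23) and (25), $A^{-1}=SD_2YD_1S^\top$ with

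$$Y=\begin{bmatrix}W\tilde U(T_0^{-1})_{11}\tilde U^\top W&\frac h2WB\overline Q&0\\[2pt] \frac h2(WB\overline Q)^\top&0&0\\[2pt] 0&0&hL_\Gamma^{-1}\end{bmatrix}.$$

The diagonal blocks are $O(h^{-2})$, and the off-diagonal blocks are $O(1)$ by (24). Lemma 1 gives $\|T^+\|\lesssim h^{-2}$. ∎

## V. Examples

We illustrate the results in closed form. No numerical experiments were carried out.

First, let $A=\operatorname{diag}(1,\epsilon,\epsilon)$ with $0<\epsilon<1$. The near-kernel is two-dimensional. By (11), the single auxiliary vector

$$Z=\frac{\sqrt{1-\epsilon^2}}{\sqrt2\,\epsilon}\,(0,1,j)^\top$$

gives $\kappa(S^\top AS)=1$. This vector satisfies $Z^\top AZ=0$, so it can be scaled by $\epsilon^{-1}$ without enlarging the norm of the augmented matrix. The matrix $Q$ in Proposition 5 uses the same mechanism.

Second, an ordinary tree cannot in general replace (12). Divide the unit cube into $n^3$ cubes, with $n\ge2$, and split each into six tetrahedra in the standard way. Take as the tree all interior vertical edges except those of the top layer.

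Let $f=\sin\pi x_1\sin\pi x_2$, and let $a$ be the edge interpolant of the field $(0,0,f)$. Each face flux is $O(n^{-2})$, so $|Ca|^2\lesssim n^{-1}$. Let $\phi=x_3f$ at interior nodes. Then $a-G\phi$ vanishes on the tree and equals $f$ on the top vertical edges. Thus $|a-G\phi|^2\gtrsim n^2$, and the cotree block of $K$ has condition number $\gtrsim n^3$. On the same mesh, Lemma 2 gives $O(n^2)$.

Finally, we comment on the scope of the results. For the conductivity $10^7$ S/m used in [1], the condition $\gamma h\ge1$ only asks for elements larger than about $0.3$ nm. Theorems 3 and 4 allow an arbitrarily strong skin effect. However, the upper bounds do not cover floating conductors or frequencies above $\omega_0$, and we have not evaluated $\omega_0$ or $\beta_0$. Theorem 4 and Proposition 5 bound singular values, as [1] does, and make no claim about the convergence of IC-COCG. Only Theorem 3 includes a convergence statement for a Krylov solver.
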